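# Exactness of gap-gradient methods without facet geometry: short proofs, with an application to political districting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smith and Boutilier (2024) give two exactness guarantees for generalized mixed-integer inverse optimization. Their projected gap-gradient method stops after finitely many iterations at an optimal cost vector, and their ensembles of coarsened graphs recover the optimal cost vector with probability tending to one. Both original proofs depend on a proposition about the facets of the feasible set in objective space. We give short, self-contained proofs that dispense with that proposition. Termination follows from one projection inequality, used twice. The ensemble guarantee follows because a large ensemble contains every districting. Neither proof requires a unique minimizer.

**Key words:** inverse mixed-integer optimization, finite termination, graph coarsening

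## 1. Introduction

Inverse optimization (IO) asks which objective best explains an observed solution of a *forward optimization problem* (FOP); Chan et al. (2021) survey the field. In classical IO, the observation is optimal for some admissible objective (Ahuja and Orlin 2001). In generalized IO it need not be, and one minimizes its optimality gap instead (Chan et al. 2014).

For mixed-integer FOPs, Smith and Boutilier (2024) minimize this gap by projected subgradient steps, with an occasional solve of a cutting plane master problem. Their main guarantee is that the method terminates with an exact solution (their Proposition 4). Motivated by the detection of gerrymandering, they also show that ensembles of coarsened graphs are asymptotically exact (their Theorem 1).

Both proofs invoke their Proposition 3, which assumes a unique minimizer and places a translate of the observation in the interior of a facet. It is proved with convex combinations, a linearly independent set of points on the facet, and a perturbation of the cost vector. The termination proof also follows the iterates from one linear piece of the gap function to the next.

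In this paper, we prove both guarantees without these steps.

### 1.1. Contributions

1. We prove finite termination and correctness of the projected gap-gradient method (Theorem 1). The only fact taken from convex analysis is the optimality condition for a Euclidean projection. Boundary points, ties and multiple minimizers need no separate treatment.
2. We prove that, with probability tending to one, the ensemble problem is identical to the full inverse problem (Theorem 2). Their solutions then agree with no further argument.

The original statements leave three conventions implicit. We state each where it arises, and show in Section EC.2 that the results are false without them.

## 2. Literature Review

We draw on earlier work in inverse optimization (Section 2.1) and on finite termination in convex optimization (Section 2.2).

### 2.1. Inverse Optimization

Wang (2009) introduced cutting planes for mixed-integer IO, and Moghaddass and Terekhov (2020) adapted them to the generalized setting. Our Proposition 1 is the standard stopping argument for methods of this kind, which go back to Kelley (1960). Kitaoka (2024, 2026) proves that plain subgradient methods reach zero loss in finitely many steps when some admissible cost vector makes the observed features uniquely optimal. That hypothesis excludes a positive optimal gap.

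The closest work is Smith and Boutilier (2024), to whom the algorithm and both results are due. We know of no other proof of either result. From their proofs we retain three observations: a failed check finds a new solution, a districting survives contractions inside its districts, and a union bound controls what an ensemble misses.

### 2.2. Finite Termination

The proximal point algorithm terminates finitely on polyhedral problems (Rockafellar 1976, Ferris 1991), and Burke and Ferris (1993) give related results for gradient projection. Behind such results is the principle that a solution of a slightly perturbed linear program also solves the original one (Mangasarian and Meyer 1979). Lee (2026, Proposition 4.1) uses a related coordinatewise argument for Polyak steps on an orthant.

Our termination proof uses this classical mechanism. What we add is the observation that it applies here: once the method stops finding new solutions, every step that avoids a check is a proximal step. On a simplex, the perturbation principle reduces to comparing coordinates, so we invoke none of the results above.

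## 3. Models

This section fixes notation for the forward problem (Section 3.1) and the inverse problem (Section 3.2).

### 3.1. The Forward Problem

Let $\mathcal S$ be the nonempty feasible set of a mixed-integer linear program, and let the $K$ rows of a matrix $C$ be its sub-objectives. Cost vectors lie in the simplex
$$\mathcal A=\{\alpha\in\mathbb R^K:\ \alpha\ge 0,\ \mathbf 1^\top\alpha=1\}.$$
For each $\alpha\in\mathcal A$, a solver returns a minimizer $\mathrm{FOP}(\alpha)$ of $\alpha^\top Cy$ over $y\in\mathcal S$.

The solver's answers lie in a finite set $Y\subseteq\mathcal S$. In the original termination proof, $Y$ is the set of extreme points of $\operatorname{conv}(\mathcal S)$. Ties may be broken arbitrarily, and differently at each call.

### 3.2. Inverse Optimization Model

Fix an observation $\hat y$ and write $g(y)=C(\hat y-y)$.

**Definition 1 (Gap Function).** For $\alpha\in\mathcal A$ and a nonempty finite set $T\subseteq\mathcal S$, let
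$$\xi(\alpha)=\max_{y\in\mathcal S}g(y)^\top\alpha,\qquad \xi_T(\alpha)=\max_{y\in T}g(y)^\top\alpha .$$

The inverse problem is to minimize $\xi$ over $\mathcal A$. By definition,
$$\xi(\alpha)\ge g(y)^\top\alpha\quad\text{for all }y\in\mathcal S,\quad\text{with equality if }y=\mathrm{FOP}(\alpha).\tag{1}$$
Thus one solver call evaluates $\xi(\alpha)$. Also $\xi=\xi_Y$ is continuous, so it has a minimum value $\xi^*$.

**Remark 1.** Smith and Boutilier treat zero as a lower bound on the gap in two places: the zero test in Algorithm 1 and the sign constraint in problem (2) below. If $\xi^*\ge0$, as holds whenever $\hat y\in\mathcal S$, our proofs apply with or without these two devices. If $\xi^*<0$, both must be deleted (Example 1), and our theorems are to be read with that deletion.

## 4. Solution Approaches

We first recall the cutting plane stopping test (Section 4.1) and then turn to the gap-gradient method (Section 4.2).

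### 4.1. Cutting Planes

A *check* on a nonempty finite set $T\subseteq\mathcal S$ solves the master problem $\min_{\alpha\in\mathcal A}\xi_T(\alpha)$, obtains a minimizer $\bar\alpha$, and computes $\bar y=\mathrm{FOP}(\bar\alpha)$. The check *succeeds* if $\xi(\bar\alpha)=\xi_T(\bar\alpha)$.

**Proposition 1.** *If $\bar y\in T$, the check succeeds. If the check succeeds, $\bar\alpha$ minimizes $\xi$.*

*Proof of Proposition 1.* If $\bar y\in T$, then $\xi(\bar\alpha)=g(\bar y)^\top\bar\alpha\le\xi_T(\bar\alpha)\le\xi(\bar\alpha)$. If the check succeeds, then $\xi(\bar\alpha)=\xi_T(\bar\alpha)\le\xi_T(\alpha)\le\xi(\alpha)$ for every $\alpha\in\mathcal A$. ∎

### 4.2. Gap-Gradient Methods

The following is Algorithm 1 of Smith and Boutilier (2024) in our notation. Here $P$ is Euclidean projection onto $\mathcal A$, and $z$ is a stored gap value.

> **Algorithm 1 (projected gap-gradient method).**
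> Given a step size $t>0$, set $\alpha\leftarrow\mathbf 1/K$, $y\leftarrow\mathrm{FOP}(\alpha)$, $z\leftarrow\xi(\alpha)$ and $T\leftarrow\emptyset$. Repeat the following pass.
>
> 1. *Zero test.* If $\xi(\alpha)\le0$, return $\alpha$.
> 2. *Descent.* Add $y$ to $T$. Set $\alpha'\leftarrow P(\alpha-t\,g(y))$ and $y'\leftarrow\mathrm{FOP}(\alpha')$.
> 3. *Check.* Run a check on $T$ if $\alpha'=\alpha$, or if both $y'\in T$ and $\xi(\alpha')>z+g(y)^\top(\alpha'-\alpha)$. If it succeeds, return $\bar\alpha$. If it fails, add $y'$ to $T$ and set $(\alpha,y,t)\leftarrow(\bar\alpha,\bar y,t/2)$.
> 4. *Update.* If no check was run, set $(\alpha,y,z)\leftarrow(\alpha',y',\xi(\alpha'))$.

**Theorem 1 (Smith and Boutilier 2024, Proposition 4).** *For every initial step size, Algorithm 1 stops after finitely many passes, and its output minimizes $\xi$ over $\mathcal A$.*

The proof is in Section EC.1.1. In an endless run, the gap would eventually decrease strictly at every pass, and the steps would tend to zero. But a sufficiently short step lands on a minimizer, after which no further decrease is possible.

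**Remark 2.** The original argument takes successive steps on a linear piece to be identical, and takes a change of piece to produce the strict inequality in Step 3. Completing it would require further cases, because the projection can bend a step along the boundary of $\mathcal A$, and an iterate can land exactly where two pieces meet. Our proof covers both situations without distinguishing them.

## 5. Application to Political Gerrymandering

We now describe coarsened districting problems (Section 5.1) and state the ensemble guarantee (Section 5.2).

### 5.1. Graph Coarsening

A *districting* of a finite graph $G=(V,E)$ is a partition of $V$ into $L$ connected districts. In this section, $\mathcal S$ is the set of districtings and $Cy$ is the vector of sub-objective values of the districting $y$.

A *coarsening* contracts edges of $G$ until $v$ vertices remain. It *retains* a districting if every merged vertex lies inside one district. The districtings of the coarse graph are exactly the retained ones.

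As in the original proof, a retained districting keeps the sub-objective values it has in $G$. This is automatic for population imbalance, efficiency gap and perimeter compactness. Distance-based compactness must be evaluated on the original graph (Example 3).

### 5.2. Ensemble-Based Coarsening

Given $n$ coarsenings, let $U_n\subseteq\mathcal S$ be the set of districtings retained by at least one of them. The multi-point formulation of Smith and Boutilier is
$$\min_{\alpha\in\mathcal A,\ \zeta\ge0}\ \zeta\qquad\text{subject to}\qquad g(y)^\top\alpha\le\zeta\quad\text{for all }y\in U_n.\tag{2}$$

**Theorem 2 (Smith and Boutilier 2024, Theorem 1).** *Let $L\le v\le|V|$. Draw $n$ coarsenings independently from a distribution that gives positive probability to every coarsening with $v$ vertices. With probability tending to one as $n\to\infty$, problem (2) has optimal value $\xi^*$, and its optimal cost vectors are exactly the minimizers of $\xi$.*

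The proof is in Section EC.1.2. The original argument uses facet geometry to identify a few districtings that determine the optimum, and then waits for them to appear. Since there are only finitely many districtings, we wait for all of them.

## 6. Conclusion

Both exactness guarantees follow from finiteness and elementary inequalities. The gap-gradient method eventually stops finding new solutions, and the projection inequality then forces it to stop at an optimum. A growing ensemble eventually retains every districting, and its inverse problem is then the full one.

---

# Electronic Companion

## EC.1. Proofs

### EC.1.1. Proof of Theorem 1

An output of Step 3 is a minimizer by Proposition 1. An output of Step 1 is a minimizer because $\xi(\alpha)\le0\le\xi^*$ (Remark 1).

Suppose that the algorithm never stops. The set $T$ grows inside the finite set $Y$, so it is eventually constant. Every answer of the solver enters $T$ by the next pass, so from then on every answer already lies in $T$. By Proposition 1 any further check would succeed, so none is run. Hence $t$ stays fixed and, after one more pass, every pass begins with $z=\xi(\alpha)$.

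Number the remaining iterates $(\alpha_k,y_k)$, and put $g_k=g(y_k)$ and $d_k=\alpha_{k+1}-\alpha_k$. Since no check is triggered, $d_k\ne0$ and
$$\xi(\alpha_{k+1})\le\xi(\alpha_k)+g_k^\top d_k=g_k^\top\alpha_{k+1},\tag{EC.1}$$
where the equality comes from (1). The optimality condition for the projection $\alpha_{k+1}=P(\alpha_k-tg_k)$ is
$$(tg_k+d_k)^\top(\alpha-\alpha_{k+1})\ge0\qquad\text{for all }\alpha\in\mathcal A.\tag{EC.2}$$

Taking $\alpha=\alpha_k$ in (EC.2) gives $g_k^\top d_k\le-\|d_k\|^2/t$. By (EC.1), each pass therefore lowers $\xi$ by at least $\|d_k\|^2/t>0$. Since $\xi$ is bounded below, $d_k\to0$.

Inequality (EC.2) also says that $\alpha_{k+1}$ minimizes $(tg_k+d_k)^\top\alpha$ over the simplex. It therefore puts weight only on coordinates where $tg_k+d_k$ is smallest. Since $g_k$ takes finitely many values and $d_k\to0$, for large $k$ adding $d_k$ preserves every strict inequality between coordinates of $tg_k$. For such $k$, the vector $\alpha_{k+1}$ puts weight only on coordinates where $g_k$ is smallest. Together with (1) and (EC.1), this gives
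$$\xi(\alpha_{k+2})\ \ge\ g_k^\top\alpha_{k+2}\ \ge\ g_k^\top\alpha_{k+1}\ \ge\ \xi(\alpha_{k+1}),$$
contradicting the strict decrease of $\xi$. ∎

### EC.1.2. Proof of Theorem 2

Given a districting, choose a spanning tree in each district. These trees form a forest with $|V|-L\ge|V|-v$ edges. Contracting any $|V|-v$ of them gives a coarsening with $v$ vertices that retains the districting. Hence $U_n=\mathcal S$ once every coarsening has been drawn.

There are finitely many coarsenings, say $M$, each with probability at least some $p>0$. The probability that one of them is missed in $n$ draws is at most $M(1-p)^n$, which tends to zero.

When $U_n=\mathcal S$, the constraints of (2) read $\xi(\alpha)\le\zeta$, and the sign constraint is redundant or deleted (Remark 1). Problem (2) is then the inverse problem itself. ∎

## EC.2. Necessity of the Conventions

The proofs above do not use these examples.

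**Example 1 (negative gaps).** Let $\mathcal S=\{0\}\subset\mathbb R^2$, $C=I$ and $\hat y=(-1,0)$. Then $\xi(\alpha)=-\alpha_1$, whose only minimizer is $(1,0)$. The zero test would return $(1/2,1/2)$, and a constraint $\zeta\ge0$ would make every cost vector optimal.

**Example 2 (infinitely many solver answers).** Let
$$\mathcal S=\{y\in\{0,1\}^2\times[0,1]:y_1+y_2\ge1\},\qquad Cy=(y_1,y_2),\qquad \hat y=(1,1,0).$$
Then $\xi(\alpha)=\max\{\alpha_1,\alpha_2\}>0$. Each descent step lowers a largest coordinate of $\alpha$, so $\alpha'\ne\alpha$. If the solver returns a new value of $y_3$ at each call, then $y'\notin T$ at every pass. No check is ever run, and the algorithm does not stop.

**Example 3 (compactness recomputed after coarsening).** Let $G$ be the path $a$–$b$–$c$, with unit areas at positions $0,1,2$, and let $L=v=2$. The population consists of four Democratic voters at $a$ and three Republican voters at each of $b$ and $c$.

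Use the sub-objectives of Smith and Boutilier (2024, Section 6.1): population imbalance, distance-based compactness and efficiency gap. The districting $ab\,|\,c$ has values $(0.4,0.5,0.4)$, and $a\,|\,bc$ has values $(0.2,0.5,0.1)$. If the first is observed, then $\xi(\alpha)=0.2\alpha_1+0.3\alpha_3$, whose only minimizer is $(0,1,0)$.

In either coarse graph, each district is a single vertex, so compactness recomputed from merged centroids is zero. Once both coarsenings have been drawn, the ensemble gap would be $0.2\alpha_1+0.5\alpha_2+0.3\alpha_3$, whose only minimizer is $(1,0,0)$.
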